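# Counting Latent Clusters: Gaussian Mixture Generators for Connected Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models with a Gaussian mixture latent space are usually given one cluster per connected component of the data. We determine how many clusters are needed when the generator has Lipschitz constant at most $L$, measured in units of the cluster standard deviation, and the latent dimension is arbitrary. For data consisting of $m$ independent, identically distributed, compactly supported blocks, we find the exact exponential growth rate in $m$. It is a minimal mutual information. We bound this rate from below through a covering theorem: if a block can be covered, at a fixed scale, by sets of sufficiently small mass that overlap at most $r+1$ times, then the rate is at least of order $L^{-r}$, unless a fraction of order $L^{-(r+1)}$ of the blocks may be generated wrongly. Disconnected data is the case $r=0$. For every $r\ge1$, both exponents are attained, up to factors polynomial in $n$, by a smooth density on $\mathbb R^n$ with connected support. This density satisfies the Gaussian isoperimetric inequality with constant $2n$. Nevertheless, for $L$ up to a constant multiple of $2^{n/r}$, its $m$-fold product needs exponentially many clusters even for total variation error $1/2$, once $m$ is large.

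## 1 Introduction

Generative Adversarial Networks (GANs) produce data by passing noise through a continuous generator. If the noise is a single Gaussian and the data has several connected components, the generator must either drop components or place samples between them. MMGAN (Pandeva and Schubert 2019) therefore draws the noise from a mixture of $K$ Gaussians, one per component. Its universal approximation theorem supports this choice in the Hausdorff distance. The theorem does not control the generated distribution or the Lipschitz constant of the generator, so it leaves open how many clusters a stable generator needs. The known lower bounds suggest that connected data without bottlenecks should need only one.

In this paper, we show that this is false, and we give a rule that replaces it. Counting components is the zero-dimensional case of a law that holds in every dimension. Suppose that the data is $r$-dimensional at unit scale and is spread evenly over $V$ unit pieces. Then a generator of scale $L\ge1$ needs
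$$K\gtrsim V/L^{r}$$
clusters, unless it produces wrong samples with probability at least of order $L^{-(r+1)}$. The constants depend only on $r$, and enlarging the latent dimension does not help (Theorems 1 and 3).

For $m$ independent blocks of such data, with $V$ large compared with $L^r$, the number of clusters grows exponentially in $m$, even at constant total variation error (Theorem 3). For any compactly supported block distribution, we give an exact formula for the exponential rate at a prescribed blockwise accuracy (Theorem 2). Finally, we evaluate the rate, up to factors polynomial in the block dimension, for a smooth connected distribution that has no bottleneck (Theorem 4).

## 2 Related Work

Several architectures use a mixture in the latent space, among them DeLiGAN (Gurumurthy et al. 2017), GM-GAN (Ben-Yosef and Weinshall 2018) and MMGAN. Khayatkhoei et al. (2018) use several generators for the same purpose. For a connected manifold, a single latent component suffices for approximation if the Lipschitz constant is unrestricted (Khrulkov and Oseledets 2019; Dahal et al. 2022). Cornish et al. (2020) show that topology constrains invertible generators. We do not assume invertibility.

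A second line of work bounds the performance of Lipschitz generators through latent isoperimetry (Tanielian et al. 2020; Salmona et al. 2022; Issenhuth et al. 2023; Tam et al. 2026). These results are the closest to ours, and our case $r=0$ is a version of their bound for disconnected data. They detect bottlenecks, as does the spectral bound for mixtures of Koehler et al. (2024). Dudarov and Mikulincer (2026) construct a weighted surface with positive Bakry–Émery curvature that is not a Lipschitz image of the planar Gaussian. Our bounds concern Euclidean data, mixtures, all latent dimensions and approximate generation.

Our tools come from topology and information theory. Lemma 1 is Gromov's filling argument for overlap and waist inequalities (Gromov 2010; see also Karasev 2012 and Dotterrer et al. 2018), extended to carry an error term. That term produces the exponent $r+1$. For generators that never leave the data, Theorem 1 is akin to the waist inequalities of Gromov (2003, 2010). Interpolating between independent Gaussians by rotation is due to Maurey and Pisier (Pisier 1986). Theorem 2 uses the standard converse of rate–distortion theory and the soft covering method (Wyner 1975; Cuff 2013). Section 5 uses the radial projection of Federer and Fleming (1960).

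## 3 Generators with a Gaussian Mixture Latent Space

A **model with $K$ clusters** draws a label $U\in\{1,\dots,K\}$ from some prior, draws an independent $Z\sim\mathcal N(0,\mathbb I_N)$, and outputs
$$Y=G(\zeta_U+\sigma_UZ).$$
It has **scale $L$** if $\sigma_k\operatorname{Lip}(G)\le L$ for all $k$. The latent dimension $N$, the means $\zeta_k$ and the prior are unrestricted. Let $\mathcal G_L$ be the set of all $L$-Lipschitz images of standard Gaussians of any finite dimension. Given its label, the output of a model of scale $L$ has a law in $\mathcal G_L$.

Let $\mu$ be a probability measure on $\mathbb R^p$ with compact support $\mathcal X$. The data is $X=(X_1,\dots,X_m)\sim\mu^{\otimes m}$, and we call the $X_i$ **blocks**. The case $m=1$ covers an arbitrary compactly supported distribution. A model is **$(\varepsilon,\delta)$-accurate** if its output $Y=(Y_1,\dots,Y_m)$ can be coupled with $X$ so that
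$$\frac1m\sum_{i=1}^m\mathbb P(|X_i-Y_i|>\varepsilon)\le\delta .$$
We write $K_m(L,\varepsilon,\delta)$ for the least number of clusters of such a model with scale $L$. Throughout, $L$ and $\varepsilon$ are positive.

We write $A^\rho$ for the closed $\rho$-neighborhood of $A$ and $\Phi$ for the standard normal distribution function. An **$(r,\rho,\eta)$-cover** of $\mu$ is a family $A_1,\dots,A_V$ covering $\mathcal X$ such that

- every point of $\mathbb R^p$ lies in at most $r+1$ of the sets $A_v^\rho$, and
- $\mu(A_v^\rho)\le\eta$ for all $v$.

Separated components form a cover with $r=0$. A non-atomic distribution on a compact $d$-manifold has covers with $r=d$ and arbitrarily small $\eta$, provided that $\rho$ is small. At a larger scale, $r$ can be smaller than $d$. For instance, a surface made of thin tubes around a graph has $r=1$ at the scale of the edges.

Constants $c,C>0$ depend only on $r$ and may change between occurrences. We put $\kappa=1+L/\rho$.

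## 4 The Number of Latent Clusters

### 4.1 A Covering Theorem for the Latent Space

We first show that one Gaussian cluster cannot spread evenly over low-dimensional data.

Let $\Omega$ be a probability space. A **$k$-cochain** is a measurable map $F:\Omega^{k+1}\to\mathbb Z/2$. Its norm $\|F\|$ is the probability that $F=1$ at independent arguments. Define
$$(\mathrm dF)(\xi_0,\dots,\xi_{k+1})=\sum_iF(\xi_0,\dots,\widehat{\xi_i},\dots,\xi_{k+1}),\qquad (\iota_wF)(\xi_1,\dots,\xi_k)=F(w,\xi_1,\dots,\xi_k).$$
For $k\ge1$ we have $\mathrm d\iota_wF+\iota_w\mathrm dF=F$ and $\mathbb E_w\|\iota_wF\|=\|F\|$. For subsets of a finite label set, $J'\succ J$ means that $J'$ is obtained by adding one label to $J$.

**Lemma 1.** *For each set $J$ of labels with $1\le|J|\le r+2$, let $F_J$ be a $(|J|-1)$-cochain. Suppose that*
$$\sum_vF_{\{v\}}=1,\qquad \mathrm dF_J=\sum_{J'\succ J}F_{J'}\quad\text{for }|J|\le r+1. \tag{1}$$
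*Put $c_0=1/(2^r(r+2)!)$. Then*
$$\max_v\sum_{J\ni v,\ |J|\le r+1}\|F_J\|\ge c_0\qquad\text{or}\qquad\sum_{|J|=r+2}\|F_J\|\ge c_0 .$$

*Proof.* By downward induction on $|J|$ we construct cochains $g_J$, and for $|J|\ge2$ also cochains $h_J,e_J$ with $\mathrm dh_J=g_J+e_J$. For $|J|=r+2$, take $g_J=e_J=F_J$ and $h_J=0$. For $|J|\le r+1$, put
$$g_J=F_J+\sum_{J'\succ J}h_{J'} .$$
Then
$$\mathrm dg_J=\sum_{J'\succ J}(F_{J'}+g_{J'}+e_{J'})=\sum_{J'\succ J}e_{J'}, \tag{2}$$
because each $h_{J''}$ occurs twice in $\sum_{J'\succ J}(F_{J'}+g_{J'})$.

If $|J|\ge2$, Markov's inequality gives a point $w$, depending on $J$, for which $h_J=\iota_wg_J$ and $e_J=\iota_w\mathrm dg_J$ satisfy
$$\|h_J\|\le2\|g_J\|,\qquad\|e_J\|\le2\|\mathrm dg_J\|.$$
Since $\mathrm dh_J=g_J+e_J$, the construction continues.

Write $g_v=g_{\{v\}}$. Iterating these two inequalities, and using (2) for the second, gives
$$\|g_v\|\le2^rr!\sum_{J\ni v,\ |J|\le r+1}\|F_J\|,\qquad \sum_v\|\mathrm dg_v\|\le2^r(r+2)!\sum_{|J|=r+2}\|F_J\| .$$
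If some $\|g_v\|$ exceeds $1/2$, the first alternative holds. Otherwise,
$$\|\mathrm dg_v\|=2\|g_v\|(1-\|g_v\|)\ge\|g_v\|\quad\text{for all }v.$$
Each $h_{\{u,v\}}$ occurs twice in $\sum_vg_v$, so $\sum_vg_v=1$. Hence $\sum_v\|g_v\|\ge1$, and the second alternative holds. ∎

The next lemma builds such cochains from a generator. It labels latent points by comparing the output with random thresholds. The thresholds are treated as additional latent coordinates, which makes the estimates hold for all labels at once.

**Lemma 2.** *Let $D_1,\dots,D_V,D_\infty\subset\mathbb R^p$ be closed. Let $\phi_1,\dots,\phi_V:\mathbb R^p\to[0,1]$ be $(4/\rho)$-Lipschitz, with $\phi_v=0$ outside $D_v$ and $\max_v\phi_v=1$ outside $D_\infty$. Let $\nu\in\mathcal G_L$. Then there is a sequence of families $(F^T_J)$ with labels $\{1,\dots,V,\infty\}$, each satisfying (1), such that*
$$\limsup_{T\to\infty}\|F^T_J\|\le(C\kappa)^{|J|-1}\,\nu\Big(\bigcap_{v\in J}D_v\Big).$$

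*Proof.* Let $\nu$ be the law of $G(Z)$, where $G$ is $L$-Lipschitz on $\mathbb R^N$, and put $f_v=\phi_v\circ G$. Let $\Omega=\mathbb R^N\times\mathbb R^V$ carry the standard Gaussian measure. Give $\xi=(z,q)$ the smallest label $v$ with $f_v(z)>\Phi(q_v)$, and the label $\infty$ if there is none. If $\xi$ has label $v$, then $G(z)\in D_v$. This includes $v=\infty$.

*The cochains.* We use the edgewise subdivision of the simplex $\{t\in\mathbb R_{\ge0}^{k+1}:\sum t_i=T\}$ (Edelsbrunner and Grayson 2000). It has $T^k$ cells with integer vertices. Two vertices of a cell differ by at most $1$ in each coordinate. On each face, it induces the edgewise subdivision of that face.

Given $\xi_0,\dots,\xi_k\in\Omega$, give the vertex $t$ the label of
$$\xi(t)=\sum_it_i\xi_i\big/|t| .$$
For $|J|=k+1$, let $F^T_J(\xi_0,\dots,\xi_k)$ be the parity of the number of cells whose set of labels is $J$.

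A $(k+1)$-dimensional cell has an odd number of facets with label set $J$ exactly when its own label set is some $J'\succ J$. Sum over the cells. Interior facets cancel, and we obtain the second identity in (1), as in Sperner's lemma. The first identity is immediate, and so is the bound $\|F^T_{\{v\}}\|\le\nu(D_v)$.

*The probability for one cell.* Let $k\ge1$ and $J=\{v_0<\dots<v_k\}$, where $\infty$ is the largest label. Take independent Gaussians $\xi_i$ and fix a cell with vertices $t^0,\dots,t^k$. Put $\xi^j=(z^j,q^j)=\xi(t^j)$.

The angle $\alpha_j$ between $t^0$ and $t^j$ is at most $\alpha_T=2(k+1)/T$. We can write
$$\xi^j=\xi^0\cos\alpha_j+\omega^j\sin\alpha_j ,$$
where $\xi^0$ and each $\omega^j$ are standard Gaussian, and $\omega=(\omega^1,\dots,\omega^k)$ is independent of $\xi^0$. Let $\omega^j_v$ be the coordinate of $\omega^j$ that corresponds to $q_v$. For large $T$,
$$|\Phi(q^j_v)-\Phi(q^0_v)|\le\alpha_j(1+|\omega_v^j|).$$

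Suppose that the cell has label set $J$, and let $v\in\{v_0,\dots,v_{k-1}\}$. The function $f_v(z)-\Phi(q_v)$ is positive at the vertex labeled $v$ and nonpositive at the vertex labeled $v_k$. Consequently,
$$|f_v(z^0)-\Phi(q^0_v)|\le Q_v:=\sum_{j=1}^k\Big(|f_v(z^j)-f_v(z^0)|+\alpha_j(1+|\omega^j_v|)\Big).$$
Moreover, the event $B$ occurs that each $D_v$ with $v\in J$ contains one of the points $G(z^j)$.

Both $B$ and the $Q_v$ depend only on $(z^0,\omega)$. Given these, the $\Phi(q_v^0)$ are independent and uniform on $[0,1]$. Thus the cell has label set $J$ with probability at most
$$\mathbb E\Big[\mathbb 1_B\prod_{i<k}2Q_{v_i}\Big].$$

*The limit.* Let $p_T(z)$ be the maximum over the cells of $\mathbb P(B\mid z^0=z)$. With $Z$ standard Gaussian in $\mathbb R^N$, put
$$M_T(z)=\max_v\sup_{0<\alpha\le\alpha_T}\alpha^{-1}\big\|f_v(z\cos\alpha+Z\sin\alpha)-f_v(z)\big\|_{L^{k+1}} .$$
Given $z^0=z$, we have $\|Q_v\|_{L^{k+1}}\le C(1+M_T(z))/T$. Apply Hölder's inequality and sum over the $T^k$ cells:
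$$\|F^T_J\|\le C\,\mathbb E\big[p_T(z^0)^{1/(k+1)}(1+M_T(z^0))^k\big].$$

Since the $D_v$ are closed, $p_T(z)\to0$ whenever $G(z)\notin\bigcap_{v\in J}D_v$. At almost every $z$, all the $f_v$ are differentiable, and there
$$M_T(z)\to\max_v\|\nabla f_v(z)\cdot Z\|_{L^{k+1}}\le CL/\rho .$$
Finally, $M_T(z)\le(4L/\rho)\big(|z|+\|Z\|_{L^{k+1}}\big)$ for all $T$. The reverse Fatou lemma gives the claim. ∎

**Theorem 1.** *There is $c_1=c_1(r)>0$ with the following property. Let $A_1,\dots,A_V$ be an $(r,\rho,\eta)$-cover of $\mu$, and let $\nu\in\mathcal G_L$. Then*
$$\nu\{x:\operatorname{dist}(x,\mathcal X)\ge\rho/4\}\ge c_1\kappa^{-(r+1)}\qquad\text{or}\qquad\max_v\nu(A_v^{\rho/2})\ge c_1\kappa^{-r}.$$

*Proof.* Take $D_v=A_v^{\rho/2}$ and $D_\infty=\{\operatorname{dist}(\cdot,\mathcal X)\ge\rho/4\}$. Let $\phi_v$ be a $(4/\rho)$-Lipschitz cutoff that equals $1$ on $A_v^{\rho/4}$ and vanishes outside $D_v$.

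A point lies in at most $r+2$ of the sets $D_1,\dots,D_V,D_\infty$. If it lies in $r+2$ of them, then it lies in $D_\infty$. Lemma 2 therefore gives
$$\limsup_T\sum_{J\ni v,\ |J|\le r+1}\|F_J^T\|\le C\kappa^r\nu(D_v),\qquad\limsup_T\sum_{|J|=r+2}\|F_J^T\|\le C\kappa^{r+1}\nu(D_\infty).$$
Apply Lemma 1 for each $T$. We obtain $\nu(D_\infty)\ge c\kappa^{-(r+1)}$, or $\nu(D_v)\ge c\kappa^{-r}$ for some $v\in\{1,\dots,V,\infty\}$. If $v=\infty$, the first alternative of the theorem holds, since $\kappa\ge1$. ∎

Thus each cluster either leaves the data or concentrates on one piece of it. The second case is an oversampling whenever $\eta$ is much smaller than $\kappa^{-r}$.

### 4.2 The Exact Growth Rate

Call a triple $(U,X,Y)$ **admissible** if

- $U$ takes finitely many values and $X\sim\mu$,
- the law of $Y$ given $U=u$ belongs to $\mathcal G_L$ for every $u$, and
- $\mathbb P(|X-Y|>\varepsilon)\le\delta$.

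Define
$$R(L,\varepsilon,\delta)=\inf\{I(U;X):(U,X,Y)\text{ admissible}\},$$
where $I$ denotes mutual information in nats. With point masses in place of $\mathcal G_L$, this would be Shannon's rate–distortion function.

**Theorem 2.** *For every compactly supported $\mu$ and all $L,\varepsilon,\delta>0$,*
$$K_m(L,\varepsilon,\delta)\ge e^{mR(L,\varepsilon,\delta)}\ \text{ for all }m,\qquad\lim_{m\to\infty}\frac1m\log K_m(L,\varepsilon,\delta)=R(L,\varepsilon,\delta).$$
*The limit is attained by models with a uniform prior and unit variances.*

*Proof.* *Lower bound.* Take an accurate model with $K$ clusters, and put its label $U$, its output and the data on one probability space. Since the blocks are independent,
$$\log K\ge I(U;X_1,\dots,X_m)\ge\sum_iI(U;X_i).$$
Let $j$ be uniform on $\{1,\dots,m\}$ and independent of everything else. The triple $((U,j),X_j,Y_j)$ is admissible, and its mutual information is $\frac1m\sum_iI(U;X_i)$. Hence $\log K\ge mR$.

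*Upper bound.* Point masses on an $\varepsilon$-net show that $R$ is finite. Mixing two triples, with the choice recorded in $U$, shows that $R$ is convex in $\delta$. It is therefore continuous for $\delta>0$.

It suffices to fix an admissible triple for some $\delta'<\delta$, with $I=I(U;X)$, and to construct accurate models with $K=\lceil e^{m(I+2\beta)}\rceil$ clusters for every $\beta>0$ and all large $m$.

Draw $K$ independent words $u^1,\dots,u^K$ from the law of $m$ independent copies of $U$. Choose $k$ uniformly. Then draw the pairs $(\widetilde X_i,\widetilde Y_i)$ independently from the law of $(X,Y)$ given $U=u_i^k$. On average over the words, the expected fraction of blocks with $|\widetilde X_i-\widetilde Y_i|>\varepsilon$ is at most $\delta'$.

The density of $\widetilde X$ with respect to $\mu^{\otimes m}$ is $K^{-1}\sum_k\ell(u^k,x)$, where
$$\ell(u,x)=\prod_i\frac{d\mathbb P_{X\mid U=u_i}}{d\mu}(x_i).$$
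Split $\ell$ according to whether it exceeds $e^{m(I+\beta)}$. Bound the large part by its mean and the small part by its variance. The expected $L^1$ distance of the density from $1$ is then at most
$$2\,\mathbb P\big(\log\ell(U^m,X^m)>m(I+\beta)\big)+\big(e^{m(I+\beta)}/K\big)^{1/2},$$
where $(U^m,X^m)$ consists of $m$ independent copies of $(U,X)$. This tends to zero by the law of large numbers.

Hence, for some choice of words, the expected fraction of wrong blocks plus the total variation distance between $\widetilde X$ and $\mu^{\otimes m}$ is at most $\delta'+o(1)$. It follows that $\widetilde Y$ is $(\varepsilon,\delta'+o(1))$-accurate.

Given $k$, the law of $\widetilde Y$ is a product of members of $\mathcal G_L$. It is thus the law of $G_k(Z)$ for an $L$-Lipschitz map $G_k$, and we may take all $G_k$ on the same $\mathbb R^N$.

It remains to merge the $G_k$ into one generator. Choose a ball $\mathcal B\subset\mathbb R^N$ of Gaussian measure close to $1$, and define $G(\zeta_k+z)=G_k(z)$ for $z\in\mathcal B$. If the means $\zeta_k$ are far enough apart, then $G$ is $L$-Lipschitz on the union of these balls. Kirszbraun's theorem extends it to $\mathbb R^N$ with the same constant. This step increases the error by an arbitrarily small amount. ∎

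### 4.3 Lower Bounds from Covers

We now combine the two theorems. Part (b) shows that the obstruction persists at constant error.

**Theorem 3.** *There is $c=c(r)>0$ with the following property. Suppose that $\mu$ has an $(r,\rho,\eta)$-cover with $\eta\kappa^r<c$, and put*
$$\Lambda=c\kappa^{-r}\log\frac{c}{\eta\kappa^r}.$$

*(a) If $\varepsilon\le\rho/5$ and $0<\delta\le c\kappa^{-(r+1)}$, then*
$$K_1(L,\varepsilon,\delta)\ge\frac c{\eta\kappa^r},\qquad R(L,\varepsilon,\delta)\ge\Lambda .$$

*(b) For every $m$, the output law $\nu$ of any model with $K$ clusters and scale $L$ satisfies*
$$\operatorname{TV}(\nu,\mu^{\otimes m})\ge1-Ke^{-m\Lambda}-\exp(-cm\kappa^{-2r-4}).$$

*Proof.* Put $a=c_1\kappa^{-r}$ and $b=c_1\kappa^{-(r+1)}$. Call a law in $\mathcal G_L$ *stray* if it satisfies the first alternative of Theorem 1. Every other law in $\mathcal G_L$ gives mass at least $a$ to some $A_v^{\rho/2}$.

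(a) Let $(U,X,Y)$ be admissible with $\delta\le b/4$. If $Y$ is at distance at least $\rho/4$ from $\mathcal X$, then $|X-Y|>\varepsilon$. So the conditional law of $Y$ is stray with probability at most $\delta/b\le1/4$.

For every other value $u$, choose an index $v(u)$ as above. Let $E$ be the event that $U$ takes such a value and $X\in A^\rho_{v(U)}$. Then
$$\mathbb P(E)\ge 3a/4-\delta\ge a/2 .$$
If $U$ takes $K$ values, then also $\mathbb P(E)\le K\eta$. This proves the bound on $K_1$.

If $U$ and $X$ were independent, $E$ would have probability at most $\eta$. The variational formula for relative entropy, applied to $\lambda\mathbb 1_E$ with $\lambda\ge0$, gives
$$I(U;X)\ge\lambda a/2-\eta e^\lambda .$$
The choice $e^\lambda=a/(2\eta)$ yields $I(U;X)\ge\frac a2\log\frac a{2e\eta}\ge\Lambda$, provided that $c$ is small.

(b) Let $\nu_k$ be the law of cluster $k$. Its block marginals belong to $\mathcal G_L$. We construct a set $B_k$ that is likely under $\nu_k$ and unlikely under $\mu^{\otimes m}$. We use Gaussian concentration: an $M$-Lipschitz function of $Z$ falls at least $t$ below its mean with probability at most $e^{-t^2/(2M^2)}$.

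Suppose first that at least $m/2$ of the marginals are stray. Put
$$S(x)=\sum_i\min\{1,4\operatorname{dist}(x_i,\mathcal X)/\rho\},\qquad B_k=\{S>0\}.$$
Then $S$ is $(4\sqrt m/\rho)$-Lipschitz, its $\nu_k$-mean is at least $mb/2$, and $\mu^{\otimes m}(B_k)=0$.

Otherwise, choose an index $v(i)$ for each block $i$ whose marginal is not stray. Let $\psi_i$ be a $(2/\rho)$-Lipschitz cutoff that equals $1$ on $A_{v(i)}^{\rho/2}$ and vanishes outside $A_{v(i)}^\rho$. Summing over these blocks, put
$$S(x)=\sum_i\psi_i(x_i),\qquad B_k=\{S\ge ma/4\}.$$
Then $S$ is $(2\sqrt m/\rho)$-Lipschitz and its $\nu_k$-mean is at least $ma/2$. Chernoff's bound with $e^\lambda=a/(4\eta)$ gives
$$\mu^{\otimes m}(B_k)\le\exp(m\eta e^\lambda-\lambda ma/4)\le e^{-m\Lambda}.$$

In both cases, concentration gives $\nu_k(B_k)\ge1-\exp(-mb^2/(128\kappa^2))$. Comparing the masses that $\nu$ and $\mu^{\otimes m}$ give to $\bigcup_kB_k$ proves the claim. ∎

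For $V$ separated components of equal mass, part (a) gives $K_1\ge cV$. Up to a constant, this is the rule used by MMGAN.

## 5 A Benchmark Without Bottlenecks

To test the bounds, we consider $n$ binary attributes of which at most $r$ can be ambiguous at the same time. For $n>r\ge1$, let
$$\mathcal S_r=\{x\in[-1,1]^n:\text{at most }r\text{ coordinates of }x\text{ lie in }(-1,1)\}.$$
This is the $r$-skeleton of the cube. It is connected, and it is simply connected for $r\ge2$.

Let $X^0$ be uniform on its $r$-dimensional faces. Add independent noise $W=s\tanh(Z')$, where $s=1/(10(r+1))$, $Z'\sim\mathcal N(0,\mathbb I_n)$, and $\tanh$ acts coordinatewise. The law $\mu_{n,r}$ of $X^0+W$ has a $C^\infty$ density with compact, connected support.

Let $\mathcal I=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric profile. We write $\nu^+(A)=\liminf_{h\downarrow0}(\nu(A^h)-\nu(A))/h$ for the boundary measure. Every $\nu\in\mathcal G_L$ satisfies $\nu^+(A)\ge\mathcal I(\nu(A))/L$.

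**Theorem 4.** *Let $\mu=\mu_{n,r}$ and $0<\varepsilon\le1/(15(r+1))$.*

*(a) For every $m$ and every Borel set $A$,*
$$(\mu^{\otimes m})^+(A)\ge\mathcal I(\mu^{\otimes m}(A))/(2n).$$

*(b) The measure $\mu$ has an $(r,\frac1{3(r+1)},2^{r-n})$-cover. In particular, if $1\le L\le c2^{n/r}$ and $m\ge CL^{2r+4}$, then total variation error at most $1/2$ requires at least $\exp(cm/L^r)$ clusters at scale $L$.*

*(c) If $\delta\ge C(n/L)^{r+1}$, then $K_m(L,\varepsilon,\delta)=1$ for every $m$.*

*(d) If $Cn^2/\varepsilon\le L\le c2^{n/r}$ and $0<\delta\le cL^{-(r+1)}$, then*
$$cL^{-r}\le\lim_{m\to\infty}\frac1m\log K_m(L,\varepsilon,\delta)\le Cn^{2r+2}L^{-r}.$$

*Proof.* Put $y_i=2\Phi(Z_i)-1$. Then $y$ is uniform on $[-1,1]^n$ and is a $1$-Lipschitz function of $Z$. Let $a$ and $b$ be the $r$-th and $(r+1)$-th smallest of the numbers $|y_i|$. Both are $1$-Lipschitz in $y$. Let $\operatorname{clip}$ truncate each coordinate to $[-1,1]$, and define
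$$P(y)=\operatorname{clip}(y/b).$$

Given $b$, the $r$ smallest coordinates are independent and uniform on $(-b,b)$. Hence $P(y)$ has the law of $X^0$ and is independent of $b$. Almost everywhere,
$$\|DP(y)\|\le\sqrt{r+1}/b .$$
Since $b$ has the $\operatorname{Beta}(r+1,n-r)$ distribution, $\mathbb E[1/b]=n/r$.

*Proof of (c).* For $0<t\le1$, the map
$$P_t(y)=\operatorname{clip}\big(y/\max\{b,t\}\big)$$
is $(\sqrt{r+1}/t)$-Lipschitz. It agrees with $P$ unless $b<t$, which has probability at most $(nt)^{r+1}$.

Take $t=2\sqrt{r+1}/L$. Then $P_t(y)+W$ is an $L$-Lipschitz function of $(Z,Z')$, and we use independent copies of it for the blocks. If this value of $t$ exceeds $1$, then $\delta\ge1$ for large $C$, and there is nothing to prove.

*Proof of (a).* Bobkov's inequality (Bobkov 1997) implies
$$\mathcal I(\mathbb Eg)-\mathbb E\,\mathcal I(g)\le\mathbb E|\nabla g|$$
for every Lipschitz function $g$ of a standard Gaussian with values in $[0,1]$. Apply it to $g=f(P_t(y)+W)$, where $f:\mathbb R^n\to[0,1]$ is smooth and Lipschitz.

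The event $\{b<t\}$ contributes $O(t^r)$ to the right side. On its complement,
$$|\nabla g|\le\big(\sqrt{r+1}/b+s\big)\,|\nabla f|(P(y)+W),$$
and the two factors on the right are independent random variables. Letting $t\to0$ gives
$$\mathcal I\Big(\int f\,d\mu\Big)-\int\mathcal I(f)\,d\mu\le\Big(\frac{n\sqrt{r+1}}r+s\Big)\int|\nabla f|\,d\mu\le2n\int|\nabla f|\,d\mu .$$

Since $\mu$ has a density, mollification extends this to Lipschitz $f$. Taking $f=(1-\operatorname{dist}(\cdot,A)/h)_+$ and $h\to0$ proves (a) for $m=1$. For absolutely continuous measures, the inequality $\mu^+\ge\mathcal I(\mu)/B$ passes to all products with the same constant $B$ (Barthe and Maurey 2000).

*Proof of (b).* A face $F$ of dimension $j\le r$ is given by a set $S$ of $j$ free coordinates and signs $e_i$ for $i\notin S$. With the convention $\max\emptyset=0$, put
$$A_F=\Big\{x\in\mathcal S_r:\ e_ix_i\ge\max_{l\in S}|x_l|+\tfrac1{r+1}\ \text{ for all }i\notin S\Big\}.$$

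For $x\in\mathcal S_r$, list $0$ followed by the $r+1$ smallest of the $|x_i|$. The last entry is $1$, so some consecutive gap is at least $1/(r+1)$. Thus the $A_F$ cover $\mathcal S_r$.

Two sets $A_F,A_{F'}$ with distinct faces of the same dimension are at $\ell^\infty$ distance at least $1/(r+1)$. This is clear if only the signs differ. Otherwise, take $i\in S\setminus S'$ and $i'\in S'\setminus S$. The difference $|x_{i'}|-|x_i|$ is at least $1/(r+1)$ on $A_F$ and at most $-1/(r+1)$ on $A_{F'}$.

The sets $A_F+[-s,s]^n$ cover the support of $\mu$. For $\rho=1/(3(r+1))$ we have $2(s+\rho)<1/(r+1)$. So their $\rho$-neighborhoods are disjoint for each fixed dimension $j\in\{0,\dots,r\}$. On each neighborhood, at least $n-r$ coordinates have prescribed signs, so its mass is at most $2^{r-n}$. The remaining claim follows from Theorem 3(b).

*Proof of (d).* The lower bound follows from (b) and Theorems 2 and 3(a). For the upper bound, we build a generator that stays on the skeleton and oversamples with probability of order $L^{-r}$.

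*Step 1: the generator.* Put $t=10n/L$. For $a\ge t$, define
$$\chi=\min\{1,(a/t-2)_+\},\qquad\lambda=\frac{1-\chi}a+\frac\chi b,\qquad x(y)=\operatorname{clip}(\lambda y).$$
Then $x(y)\in\mathcal S_r$, because $\lambda\ge1/b$. If $a\ge3t$, then $x(y)=P(y)$. If $t\le a\le2t$, then at most $r-1$ coordinates of $x(y)$ lie in $(-1,1)$.

In the region $t\le a\le3t$, we have $\lambda\le1/t$ and $|\nabla\lambda|\le2/t^2$. Only the $r$ smallest coordinates of $y$ are unclipped, and they have size at most $3t$. Hence $\|Dx\|\le7\sqrt r/t$ there. The same bound holds for $a\ge3t$.

For $\tau\in[0,n]$, define $H(x,\tau)$ by
$$H_i(x,\tau)=\min\{x_i,\operatorname{clip}(2(i-\tau)-1)\}.$$
This moves the coordinates to $-1$ one at a time. It is $1$-Lipschitz in $x$ and $2$-Lipschitz in $\tau$, and it creates at most one new coordinate in $(-1,1)$. Put
$$\Psi(y)=\begin{cases}H\big(x(y),\,n(2-a/t)_+\big),&a\ge t,\\(-1,\dots,-1),&a\le t.\end{cases}$$
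The map $\Psi$ takes values in $\mathcal S_r$ and is $(9n/t)$-Lipschitz. It agrees with $P$ outside the event $\{a<3t\}$, whose probability is
$$\theta\le(3nt)^r=(30n^2/L)^r .$$

*Step 2: the label.* Let $U$ be an independent, uniformly chosen signed permutation of the coordinates. Put $Y^0=U\Psi(y)$ and $Y=Y^0+W$. Given $U$, the law of $Y$ belongs to $\mathcal G_L$.

The event $\{a\ge3t\}$ is independent of $U$. Conditionally on it, $Y^0=P(Uy)$ is also independent of $U$. Therefore
$$I(U;Y^0)\le\theta\log(2^nn!)\le Cn^{2r+2}L^{-r}.$$

*Step 3: the coupling.* Choose $F$ uniformly among the $r$-faces that contain $Y^0$. Signed permutations act transitively on these faces. Hence $F$ is uniform, and the conditional law $\nu_F$ of $Y^0$ is within total variation distance $\theta$ of the uniform law $\mu_F$ on $F$.

Strassen's theorem (1965) couples $\nu_F$ and $\mu_F$ at distance at most $\varepsilon$, provided that $\nu_F(A)\le\mu_F(A^\varepsilon)$ for all closed $A\subset F$. This is trivial if $A$ is empty or $F\subset A^\varepsilon$. Otherwise, some point of $F$ has distance exactly $\varepsilon/2$ from $A$. The open ball of radius $\varepsilon/2$ around it lies in $A^\varepsilon\setminus A$. Since $L\ge Cn^2/\varepsilon$, we get
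$$\mu_F(A^\varepsilon)\ge\mu_F(A)+c\varepsilon^r\ge\mu_F(A)+\theta\ge\nu_F(A).$$

Draw $X^0$ from this coupling given $(Y^0,F)$, and put $X=X^0+W$. Then $X\sim\mu$ and $|X-Y|\le\varepsilon$ almost surely. By data processing, $I(U;X)\le I(U;Y^0)$. Theorem 2 completes the proof. ∎

By (a), the benchmark satisfies the isoperimetric inequality that a single cluster of scale $2n$ satisfies. An argument that uses only this property of the clusters therefore cannot exclude $K=1$ for $L\ge2n$. In contrast, (b) gives exponential lower bounds up to $L=c2^{n/r}$.

The single-block bound of Theorem 3(a) is also sharp up to a factor polynomial in $n$. Let $n=rd$, and let $\Gamma$ be the edge graph of $[-1,1]^d$. The uniform law on $\Gamma^r\subset\mathcal S_r$ has the cover from (b), so it needs at least $c2^n/L^r$ clusters for $1\le L\le c2^d$, at the accuracy of Theorem 3(a).

Conversely, a closed walk of length $d2^{d+1}$ traverses every edge of $\Gamma$ exactly twice. Cut it into $k=\lceil d2^{d+1}/L\rceil$ arcs of equal length. The uniform law on each arc belongs to $\mathcal G_L$, and so do products of $r$ such laws. Their uniform mixture is the target. Merging the generators as in Theorem 2 gives
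$$K_1\le k^r\le(3n)^r\,2^n/L^r\qquad\text{for every }\delta>0 .$$

## 6 Conclusions

We have studied how many Gaussian clusters a Lipschitz generator needs. For independent, identically distributed blocks, the exponential growth rate equals a minimal mutual information between the label and the data. Covers of low multiplicity by sets of small mass force this rate to be positive at high enough accuracy, even when the data is connected and has no bottleneck. On the skeleton of the cube, the accuracy threshold $L^{-(r+1)}$ and the rate $L^{-r}$ are both sharp up to polynomial factors in $n$.

The exact formula is proved only for independent blocks, and the polynomial factors in Theorem 4 remain open. Our upper bounds construct Lipschitz maps and make no claim about network size or adversarial training. The lower bounds hold for every architecture of scale $L$, however it is trained.

## References

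Barthe, F., and Maurey, B. 2000. Some remarks on isoperimetry of Gaussian type. *Ann. Inst. H. Poincaré Probab. Statist.* 36.

Ben-Yosef, M., and Weinshall, D. 2018. Gaussian mixture generative adversarial networks for diverse datasets, and the unsupervised clustering of images. arXiv:1808.10356.

Bobkov, S. 1997. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.* 25.

Cornish, R.; Caterini, A.; Deligiannidis, G.; and Doucet, A. 2020. Relaxing bijectivity constraints with continuously indexed normalising flows. *ICML*.

Cuff, P. 2013. Distributed channel synthesis. *IEEE Trans. Inform. Theory* 59.

Dahal, B.; Havrilla, A.; Chen, M.; Zhao, T.; and Liao, W. 2022. On deep generative models for approximation and estimation of distributions on manifolds. *NeurIPS*.

Dotterrer, D.; Kaufman, T.; and Wagner, U. 2018. On expansion and topological overlap. *Geom. Dedicata* 195.

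Dudarov, W., and Mikulincer, D. 2026. Geometric obstructions to Lipschitz transport between weighted Hessian CD(κ,∞) manifolds. arXiv:2606.11085.

Edelsbrunner, H., and Grayson, D. 2000. Edgewise subdivision of a simplex. *Discrete Comput. Geom.* 24.

Federer, H., and Fleming, W. 1960. Normal and integral currents. *Ann. of Math.* 72.

Gromov, M. 2003. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13.

Gromov, M. 2010. Singularities, expanders and topology of maps. Part 2. *Geom. Funct. Anal.* 20.

Gurumurthy, S.; Sarvadevabhatla, R. K.; and Babu, R. V. 2017. DeLiGAN: Generative adversarial networks for diverse and limited data. *CVPR*.

Issenhuth, T.; Tanielian, U.; Mary, J.; and Picard, D. 2023. Unveiling the latent space geometry of push-forward generative models. *ICML*.

Karasev, R. 2012. A simpler proof of the Boros–Füredi–Bárány–Pach–Gromov theorem. *Discrete Comput. Geom.* 47.

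Khayatkhoei, M.; Singh, M. K.; and Elgammal, A. 2018. Disconnected manifold learning for generative adversarial networks. *NeurIPS*.

Khrulkov, V., and Oseledets, I. 2019. Universality theorems for generative models. arXiv:1905.11520.

Koehler, F.; Lee, H.; and Vuong, T.-D. 2024. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.

Pandeva, T., and Schubert, M. 2019. MMGAN: Generative adversarial networks for multi-modal distributions. arXiv:1911.06663.

Pisier, G. 1986. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Salmona, A.; De Bortoli, V.; Delon, J.; and Desolneux, A. 2022. Can push-forward generative models fit multimodal distributions? *NeurIPS*.

Strassen, V. 1965. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

Tam, E.; Liu, Q.; Engelhardt, B.; and Bai, R. 2026. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484.

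Tanielian, U.; Issenhuth, T.; Dohmatob, E.; and Mary, J. 2020. Learning disconnected manifolds: a no GAN's land. *ICML*.

Wyner, A. 1975. The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.
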